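# Matrices that force a solution of the eigenvalue complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The Eigenvalue Complementarity Problem (EiCP) has no positive eigenvalue when its matrix $A$ is nonpositive, and for symmetric data its solvability does not depend on the positive definite matrix $B$. This paper determines when, without symmetry, a principal submatrix $A$ containing all the positive entries guarantees a solution. Under the generic assumption that $-A$ is an $R_0$ matrix, an integer index is attached to each connected component of the part of the simplex where $x^TAx>0$. A component of nonzero index yields a solution for every positive definite $B$, even after $A$ is bordered by nonpositive rows and columns with negative diagonal entries. If all indices vanish, then some such bordering and some symmetric positive definite $B$ give a problem with no solution. The criterion is strictly finer than the degree of the linear complementarity problem, and deciding it for integer matrices is PSPACE-complete.

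**Keywords** Complementarity · Eigenvalue problems · Fixed point index · Computational complexity

## 1 Introduction

Let $A,B\in\mathbb R^{n\times n}$, where $B$ is positive definite (PD) and possibly asymmetric. A solution of EiCP$(A,B)$ is a pair $(\lambda,x)$ with $\lambda>0$ and $x\ne0$ such that

$$w=(\lambda B-A)x\ge0,\qquad x\ge0,\qquad x^Tw=0. \tag{1}$$

Júdice, Sherali and Ribeiro [11] state two facts about solvability that involve $A$ alone. Their Theorem 1, taken from [15], says that for symmetric $A$ and $B$ a solution exists exactly when $x^TAx>0$ for some $x\ge0$. The proof of their Theorem 2 shows that, symmetric or not, a solution requires $A$ to have a positive entry.

In the symmetric case, therefore, solvability is decided by any principal submatrix that contains all the positive entries. Neither $B$ nor the other rows and columns matter. This suggests the question studied here: *without symmetry, which such submatrices force a solution, whatever the remaining data are?*

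Let $e$ be a vector of ones and $\Delta=\{x\ge0:e^Tx=1\}$. We assume that $-A\in R_0$, that is, no $x\in\Delta$ satisfies $Ax\le0$ and $x^TAx=0$. This means that (1) cannot hold with $\lambda=0$ and $x\neq0$, and it is true whenever all principal minors of $A$ are nonzero. A *bordering* of $A$ is a matrix

$$\tilde A=\begin{pmatrix}A&-N_1\\-N_2&-N_3\end{pmatrix},\qquad N_1,N_2,N_3\ge0,$$

where $N_3$ has a positive diagonal. The border may be empty. The condition on $N_3$ is necessary for $-\tilde A\in R_0$. We say that $A$ *forces a solution* if EiCP$(\tilde A,B)$ is solvable for every bordering $\tilde A$ and every PD matrix $B$ of the same order.

The answer is expressed by a fixed point index. Let $\Pi$ be the Euclidean projection onto $\Delta$, and recall that

$$d=\Pi(x-g)-x\quad\Longrightarrow\quad d^Tg\le-\|d\|^2\qquad(x\in\Delta,\ g\in\mathbb R^n). \tag{2}$$

A point $x\in\Delta$ is *stationary* for a continuous field $F:\Delta\to\mathbb R^n$ if $F(x)\ge(x^TF(x))e$, or equivalently if $x=\Pi(x-F(x))$. Let $W$ be open in $\Delta$, with no stationary point on its boundary $\partial W$ relative to $\Delta$. We write $i(F,W)$ for the fixed point index of $\Pi(x-F(x))$ on $W$. The following standard properties are used [7, Sect. 12].

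- The index is additive and homotopy invariant. In particular, it depends only on the values of $F$ on $\partial W$.
- If the index is nonzero, then $W$ contains a fixed point.
- If the map takes values in a face of $\Delta$ near its fixed points, then the index can be computed in that face.

The set

$$P(A)=\{x\in\Delta:x^TAx>0\}$$

is semialgebraic, so it has finitely many connected components. On the boundary of a component $\Omega$ we have $x^TAx=0$. Since $-A\in R_0$, the field $-Ax$ has no stationary point there, and we can define

$$\operatorname{ind}\Omega=i(-Ax,\Omega).$$

The component is *essential* if $\operatorname{ind}\Omega\ne0$.

**Theorem 1** *Let $-A\in R_0$.*

(a) *For every bordering $\tilde A$, every PD matrix $B$ and every essential component $\Omega$, the problem EiCP$(\tilde A,B)$ has a solution $(\lambda,(x,y))$ with $x\in\Omega$.*

(b) *Let $U$ be an open subset of $\Delta$ that meets every essential component. There are an upper triangular matrix $N\ge0$ with positive diagonal and a symmetric PD matrix $B$ such that every solution $(\lambda,(x,y))$ of EiCP$(A\oplus(-N),B)$ has $x\ne0$ and $x/e^Tx\in U$.*

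*Consequently, $A$ forces a solution if and only if $P(A)$ has an essential component.*

The last assertion follows by taking $U=\emptyset$ in (b). The theorem also shows that the answer is unchanged if only symmetric matrices $B$ are allowed.

**Theorem 2** *Deciding whether an integer matrix $A$ with $-A\in R_0$ forces a solution is PSPACE-complete. This remains true for symmetric $A$ with $\deg(-A)=1$.*

Here $\deg$ is the degree of the linear complementarity problem (LCP) [4, Chap. 6].

The earlier conditions known to us that give a positive eigenvalue for every PD matrix $B$ are of the type "$A^Tu>0$ for some $u\ge0$", which covers the strictly copositive matrices; see [3, 12]. On the orthant, the hypotheses of the recent existence theorem of Németh [14, Theorem 7.2] imply this condition for linear maps. The condition gives $\deg(-A)=0$. More generally, the standard homotopy from $-A$ to $\lambda B-A$, with $\lambda$ large, produces a solution whenever $\deg(-A)\ne1$. We show in Sect. 3.1 that

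$$\sum_\Omega\operatorname{ind}\Omega=1-\deg(-A). \tag{3}$$

Thus the degree records only the sum of the indices, while Theorem 1 shows that each index is an obstruction by itself and that there is no other.

The formulation of the EiCP on the simplex is from [12], and Adly [1] has used the fixed point index on the simplex to count Pareto eigenvalues. Dividing fixed points into classes with separately invariant indices is Nielsen's idea [10]. Characterizing an index by enlarging the problem is an idea from game theory, due to Govindan and Wilson [6], who use Hopf's extension theorem, and to von Schemde and von Stengel [17]. In those works the index belongs to equilibria of one game. Here it belongs to a region determined by $A$ alone, and the enlargement must respect both the signs of the border and the definiteness of $B$.

Section 2 computes the indices for symmetric $A$. Section 3 treats general $A$, proves Theorem 1(a), and proves a nonlinear version of Theorem 1(b). The bordering is constructed in Sect. 4. The last section contains the proof of Theorem 2 and some conclusions.

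## 2 The symmetric case

In this section $Q$ is symmetric, $f(x)=x^TQx$, and all sublevel sets are taken in $\Delta$. A *stationary value* is the value of $f$ at a stationary point of the field $Qx$. Fix $\eta>0$ with $\eta\|Q\|\le1$, and put $T(x)=\Pi(x-\eta Qx)$ and $d=T(x)-x$. By (2),

$$f(x+td)\le f(x)-\frac t\eta\|d\|^2,\qquad 0\le t\le1. \tag{4}$$

Hence $T$ maps each sublevel set into itself and is homotopic to the identity within it.

**Lemma 1**

(a) *If $\alpha<\beta$ and $[\alpha,\beta)$ contains no stationary value, then the inclusion of $\{f<\alpha\}$ in $\{f<\beta\}$ induces an isomorphism in homology.*

(b) *If $Q$ has integer entries of modulus at most $H\ge1$, then every nonzero stationary value has modulus at least $1/((n+1)!\,H^{n+1})$.*

*Proof* (a) Let $K\subset\{f<\beta\}$ be compact and $\beta'=\max_Kf$. On the compact set $\{\alpha\le f\le\beta'\}$, the map $T$ decreases $f$ by at least a positive constant. So some iterate of $T$ maps $K$ into $\{f<\alpha\}$. Applying this to cycles gives surjectivity, and applying it to chains that bound a given cycle gives injectivity.

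(b) Let $x$ be stationary, with support $S$ and value $\mu$. Consider the polytope of pairs $(x',\mu')$ such that $x'\in\Delta$ vanishes outside $S$ and $Qx'\ge\mu'e$, with equality on $S$. On this polytope $\mu'=x^TQx'=x'^TQx=\mu$. Cramer's rule at a vertex gives the bound. □

For symmetric $A$ the index is an Euler characteristic. This is an instance of a known principle for attracting sets; compare [5].

**Lemma 2** *If $A$ is symmetric and $-A\in R_0$, then $\operatorname{ind}\Omega=\chi(\Omega)$ for every component $\Omega$ of $P(A)$.*

*Proof* Take $Q=-A$. By (4), $T(\Omega)\subset\Omega$. Points of $\partial\Omega$ are not stationary, so $T(\bar\Omega)\subset P(A)\cap\bar\Omega=\Omega$. Thus $T:\Omega\to\Omega$ is a compact map of an absolute neighborhood retract, and its index equals its Lefschetz number [7, Sect. 16]. This number is $\chi(\Omega)$, because $T$ is homotopic to the identity. Finally, multiplying a field by $\eta>0$ does not change its index. □

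The next result provides matrices with prescribed indices.

**Lemma 3** *Let $f\ge0$ on $\Delta$, let $Z=\{x\in\Delta:f(x)=0\}$, and let $\epsilon>0$ be smaller than every positive stationary value. Put $A=\epsilon ee^T-Q$. Then $-A\in R_0$. Each component of $P(A)$ contains exactly one component $Z_0$ of $Z$, and its index is $\chi(Z_0)$.*

*Proof* A point of $\Delta$ with $Ax\le0$ and $x^TAx=0$ would be stationary with value $\epsilon$. Hence $-A\in R_0$. Also $P(A)=\{f<\epsilon\}$.

The compact semialgebraic set $Z$ can be triangulated [2], so it is a retract of a neighborhood. For small $\epsilon'\in(0,\epsilon)$ there is therefore a retraction $r:\{f<\epsilon'\}\to Z$ whose segments $[x,r(x)]$ lie in $P(A)$. The inclusion of $Z$ in $\{f<\epsilon'\}$ is injective in homology, since it has the left inverse $r$. The inclusion of $\{f<\epsilon'\}$ in $P(A)$ is an isomorphism in homology by Lemma 1(a), and it factors through $Z$ up to homotopy. So the inclusion of $Z$ in $P(A)$ is an isomorphism in homology, and Lemma 2 applies. □

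As an illustration in the spirit of [13], let $G$ be a graph on $n$ vertices and let $Q$ be the adjacency matrix of its complement. Then $Z$ is the clique complex of $G$. Suppose that $x$ is stationary with value $\mu>0$, and choose $i$ with $x_i\ge1/n$. Since $(Qx)_i=\mu$, some $j$ in the support of $x$ has $q_{ij}=1$. Then $\mu=(Qx)_j\ge1/n$, so $\epsilon=1/(n+1)$ is allowed.

After scaling, we obtain the matrix $A_G$ with entries $1$ on the diagonal and on the edges of $G$, and $-n$ elsewhere. Its indices are the Euler characteristics of the clique complexes of the components of $G$. Two cases are of interest.

- If $G$ is the disjoint union of a vertex and $K_{2,3}$, then the indices are $1$ and $-1$. By (3), the degree test is inconclusive. By Theorem 1(a), EiCP$(A_G,B)$ has at least two nonproportional eigenvectors for every PD matrix $B$.
- If $G$ is the 4-cycle, then the only index is $0$. Yet EiCP$(A_G,B)$ is solvable for every symmetric PD matrix $B$, by [15]. Hence the border cannot be omitted from Theorem 1(b).

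## 3 The asymmetric case

From now on $A$ is any matrix with $-A\in R_0$.

### 3.1 A finite formula for the index

For a nonempty index set $S$, let

$$K_S=\begin{pmatrix}-A_{SS}&e\\-e^T&0\end{pmatrix},\qquad q(t)=(t,t^2,\dots,t^n)^T.$$

A stationary point of the field $-Ax+q(t)$ with support $S$ satisfies

$$K_S\binom{x_S}{\mu}=\binom{-q_S(t)}{-1},\qquad w=-Ax+q(t)+\mu e\ge0. \tag{5}$$

If $K_S$ is singular, a left null vector shows that the linear system in (5) is inconsistent for all small $t>0$. Otherwise the system determines $x=x^S(t)$, $\mu$ and $w$ as polynomials in $t$. The polynomials $x_i$, $i\in S$, are nonzero because the rows of $K_S^{-1}$ are nonzero. The polynomials $w_j$, $j\notin S$, are nonzero because they contain the term $t^j$.

Call $S$ *admissible* if $K_S$ is nonsingular and each of these $n$ polynomials has a positive lowest-order coefficient. In that case $x^S=x^S(0)$ is stationary for $-Ax$, so $(x^S)^TAx^S\ne0$.

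**Lemma 4** *For every component $\Omega$ of $P(A)$,*

$$\operatorname{ind}\Omega=\sum_{S\ \mathrm{admissible},\ x^S\in\Omega}\operatorname{sign}\det K_S. \tag{6}$$

*Moreover, (3) holds.*

*Proof* For small $t>0$ we have $\operatorname{ind}\Omega=i(-Ax+q(t),\Omega)$. The stationary points in $\Omega$ are the points $x^S(t)$ for the sets $S$ in (6), and they are strictly complementary. Near such a point, $\Pi(x+Ax-q(t))$ is an affine map into the face with support $S$. On the tangent space of that face, the identity minus its linear part is the compression of $-A_{SS}$ to $e^\perp$. This compression has determinant $\det K_S/|S|$, which proves (6).

Both sides of (3) are locally constant on the open set $\{A:-A\in R_0\}$. We may thus assume that all $K_S$ and $A_{SS}$ are nonsingular and that all stationary points of $-Ax$ are strictly complementary. The substitution $z=x/(x^TAx)$ matches the stationary points in $P(A)$ with the nonzero solutions of

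$$z\ge0,\qquad e-Az\ge0,\qquad z^T(e-Az)=0.$$

The degree of $-A$ is the sum of $\operatorname{sign}\det(-A_{SS})$ over the supports $S$ of the solutions of this LCP, where $z=0$ contributes $1$. Since $\det K_S=-(e^Tz)\det(-A_{SS})$ for $z\ne0$, identity (3) follows. □

### 3.2 Existence of solutions

*Proof of Theorem 1(a)* Write $\xi=(x,y)$ for the points of the larger simplex. If $\tilde A\xi\le0$ and $\xi^T\tilde A\xi=0$, then $y_j(N_2x+N_3y)_j=0$ for every $j$. This gives $y=0$, which contradicts $-A\in R_0$. Hence $-\tilde A\in R_0$.

Since $\xi^T\tilde A\xi\le x^TAx$, every $\xi\in P(\tilde A)$ has $x\ne0$ and $x/e^Tx\in P(A)$. The set

$$W=\{\xi\in P(\tilde A):x/e^Tx\in\Omega\}$$

is therefore open and closed in $P(\tilde A)$, and $\xi^T\tilde A\xi=0$ on $\partial W$.

Let $\xi\in W$ be stationary for $-\tilde A\xi$, and put $\mu=\xi^T\tilde A\xi>0$. Then $\tilde A\xi\le\mu e$, with equality on the support of $\xi$. The border rows of $\tilde A\xi$ are nonpositive, so $y=0$.

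The projection onto a simplex has the form $v\mapsto(v-\tau(v)e)_+$ with $\tau$ continuous, and here $\tau(\xi+\tilde A\xi)=\mu>0$. Consequently, near $\xi$ the projected map takes values in the face $\{y=0\}$. On this face it coincides with $\Pi(x+Ax)$ near $\xi$. It follows that $i(-\tilde A\xi,W)=\operatorname{ind}\Omega\ne0$.

Now let

$$\lambda(\xi)=\frac{\xi^T\tilde A\xi}{\xi^TB\xi},\qquad F(\xi)=\lambda(\xi)B\xi-\tilde A\xi.$$

On $\partial W$ we have $F(\xi)=-\tilde A\xi$, whatever $B$ is. Thus $F$ has a stationary point $\xi\in W$. Since $\xi^TF(\xi)=0$, stationarity means that $F(\xi)\ge0$. So $(\lambda(\xi),\xi)$ is a solution, and it can be scaled to make $x\in\Omega$. □

### 3.3 A nonlinear problem

The converse is first proved with $Bx$ replaced by a continuous map. We use Hopf's extension theorem [8, Chap. 5]: if $D\subset\mathbb R^k$, $k\ge2$, is a compact connected $k$-manifold with boundary, then every map $\partial D\to\mathbb R^k\setminus\{0\}$ of degree zero extends to a map $D\to\mathbb R^k\setminus\{0\}$.

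**Lemma 5** *Let $U$ be as in Theorem 1(b). There is a continuous map $b:\Delta\to\mathbb R^n$, with $x^Tb(x)=1$, such that every solution of*

$$w=\mu\,b(x)-Ax\ge0,\qquad x^Tw=0,\qquad\mu\ge0,\qquad x\in\Delta \tag{7}$$

*has $x\in U$.*

*Proof* If $n=1$, take $b=1$. Let $n\ge2$. We first move the stationary points away from the proper faces of $\Delta$.

Let $T(x)=\Pi(x+Ax)$. Its fixed points in $P(A)$ form a compact set. Choose a continuous function $\psi:\Delta\to[0,1]$, with compact support in $P(A)$, that equals $1$ on an open neighborhood $O$ of this set. For $0\le\theta\le1$ define

$$F_\theta(x)=-(1-\psi(x))Ax+\psi(x)\Big(x-(1-\theta)T(x)-\frac\theta ne\Big).$$

If $d=T(x)-x\ne0$, then (2) gives $d^TF_0(x)\le-\|d\|^2<0$, so $x$ is not stationary for $F_0$. By compactness of $\operatorname{supp}\psi\setminus O$, we can fix $\theta>0$ so small that all stationary points of $F_\theta$ in $P(A)$ lie in $O$. Such a point satisfies $x=(1-\theta)T(x)+\theta e/n>0$.

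Consider a component $\Omega$, and let $\Omega^\circ=\{x\in\Omega:x>0\}$. This set is open in the affine hull of $\Delta$. It is connected, since any path in $\Omega$ can be pushed slightly toward $e/n$. Let $g(x)$ be the orthogonal projection of $F_\theta(x)$ onto $e^\perp$.

The stationary points in $\Omega$ are the zeros of $g$ in $\Omega^\circ$. They form a compact set, and near them $\Pi(x-F_\theta(x))=x-g(x)$. As $F_\theta=-Ax$ on $\partial\Omega$, the Brouwer degree of $g$ on $\Omega^\circ$ is $\operatorname{ind}\Omega$.

Choose a compact connected smooth $(n-1)$-manifold $D\subset\Omega^\circ$ whose interior contains these zeros. If $\Omega$ is essential, let the interior also contain a point $a\in U$. We now change $g$ inside $D$, keeping its values on $\partial D$.

- If $\operatorname{ind}\Omega=0$, Hopf's theorem removes all zeros.
- Otherwise, prescribe a nonvanishing map of degree $\operatorname{ind}\Omega$ on a small sphere about $a$. Extend it homogeneously to the enclosed ball, and apply Hopf's theorem to the rest of $D$. The only zero is then $a$.

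For $n=2$ the set $D$ is an interval, and both statements follow from the signs of $g$ at its ends.

Making these changes in the $e^\perp$ part of $F_\theta$, for every component, yields a continuous field $F$. It equals $-Ax$ outside a compact subset of $P(A)$, and its stationary points in $P(A)$ belong to $U$. Define

$$b(x)=\frac{F(x)-(x^TF(x))e+Ax}{x^TAx}\quad\text{on }P(A),\qquad b(x)=e\quad\text{elsewhere}.$$

The quotient equals $e$ wherever $F(x)=-Ax$. So $b$ is continuous, and clearly $x^Tb(x)=1$.

A solution of (7) has $\mu=x^TAx$, and $\mu\ne0$ because $-A\in R_0$. Hence $x\in P(A)$ and $w=F(x)-(x^TF(x))e\ge0$. Thus $x$ is stationary for $F$, and $x\in U$. □

## 4 Construction of the bordering

In this section Theorem 1(b) is proved by imitating the map $b$ of Lemma 5 with linear complementarity conditions. The border has two groups of variables. The first group, $z$, turns $x$ in the direction of $b(x)$. The second group, $h$, measures the distances from $x$ to the points of a fine net and switches off the components of $z$ that belong to distant points.

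Choose $\gamma>0$ with $4\gamma\|b(x)\|^2\le1$ on $\Delta$, and put

$$\tau(x)=\frac{2\gamma}{1+\sqrt{1-4\gamma\|b(x)\|^2}},\qquad c(x)=x-\tau(x)b(x).$$

These maps are continuous, $\tau>0$, and $\tau-\tau^2\|b\|^2=\gamma$. Using $x^Tb(x)=1$, we get

$$c(x)^Tx=\|c(x)\|^2+\gamma. \tag{8}$$

In particular, $\|c(x)\|\le\|x\|\le1$.

For a positive integer $m$, choose points $a^1,\dots,a^r\in\Delta$ such that every $x\in\Delta$ has $d_j(x)\le1/m^2$ for some $j$, where

$$d_j(x)=\sum_{i=1}^n(x_i-a^j_i)_+=\tfrac12\|x-a^j\|_1.$$

Let $C$ be the matrix with columns $c^j=c(a^j)$. Define $L\in\mathbb R^{rn\times n}$ and $R\in\mathbb R^{r\times rn}$ by

$$(Lx)_{ji}=x_i-a_i^j\,e^Tx,\qquad(Rh)_j=\sum_{i=1}^nh_{ji}.$$

Then $R(Lx)_+=d(x)$ on $\Delta$, where $d=(d_1,\dots,d_r)$. Choose $\delta>0$ with $\delta^2\|L\|^2\le1/m$.

For $\xi=(x,z,h)\in\mathbb R^{n+r+rn}$, let $B_m$ be the symmetric matrix of the quadratic form

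$$\xi^TB_m\xi=\|x-Cz\|^2+\gamma(e^Tz)^2+\frac1m\|z\|^2+\|h-\delta Lx\|^2,$$

and let

$$N^{(m)}=\begin{pmatrix}I/m&(m/\delta)R\\0&I/m\end{pmatrix}.$$

The matrix $B_m$ is PD. The matrix $N^{(m)}$ is nonnegative and upper triangular, with a positive diagonal. We show that this pair has the required property for all large $m$.

*Proof of Theorem 1(b)* Let $(\lambda,\xi)$ solve EiCP$(A\oplus(-N^{(m)}),B_m)$. Write $p=x-Cz$ and $s=e^Tz$. The three blocks of $w$ are

$$w_x=\lambda\big(p-\delta L^T(h-\delta Lx)\big)-Ax,$$

$$w_z=\lambda\Big(\gamma se-C^Tp+\frac zm\Big)+\frac zm+\frac m\delta Rh,$$

$$w_h=\lambda(h-\delta Lx)+\frac hm.$$

Since $\xi^Tw=0$, we have $0<\lambda\,\xi^TB_m\xi\le x^TAx$. So $x\ne0$, and we scale the solution to make $x\in\Delta$.

The complementarity conditions for $h$ give

$$h=\kappa\delta(Lx)_+,\qquad\kappa=\frac\lambda{\lambda+1/m}.$$

Hence $\|h-\delta Lx\|\le\delta\|Lx\|$, and

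$$\|w_x-(\lambda p-Ax)\|\le\lambda/m, \tag{9}$$

$$(w_z)_j=\lambda\big(\gamma s-(c^j)^Tp\big)+\frac{\lambda+1}mz_j+m\kappa\,d_j(x). \tag{10}$$

We next obtain bounds that do not depend on $m$. From $n^{-1/2}\le\|x\|\le\|p\|+s$ and the Cauchy–Schwarz inequality,

$$\xi^TB_m\xi\ge\|p\|^2+\gamma s^2\ge\frac{\gamma}{n(1+\gamma)}.$$

Therefore $\lambda\le\Lambda:=n(1+1/\gamma)\|A\|$. Also, $z^Tw_z=0$ and (10) imply $\gamma s^2\le(Cz)^Tp=(x-p)^Tp$. This gives $\|p\|\le1$ and $s\le\gamma^{-1/2}$.

Suppose now that for infinitely many $m$ there is a solution with $x\in\Delta\setminus U$. Along a subsequence, $(\lambda,x,p,s)$ converges to a limit $(\lambda^*,x^*,p^*,s^*)$, and $x^*\notin U$. By (9),

$$w^*=\lambda^*p^*-Ax^*\ge0,\qquad(x^*)^Tw^*=0. \tag{11}$$

Since $-A\in R_0$, we have $\lambda^*>0$. Hence $\kappa\to1$. Put $c^*=c(x^*)$.

If $z_j>0$, then $(w_z)_j=0$, and (10) yields

$$\gamma s\le(c^j)^Tp,\qquad d_j(x)\le\frac\Lambda{m\kappa}. \tag{12}$$

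So $c^j\to c^*$ uniformly over the indices with $z_j>0$, and it follows that $p^*=x^*-s^*c^*$. By (8),

$$\gamma s^*-(c^*)^Tp^*=(s^*-1)(\|c^*\|^2+\gamma). \tag{13}$$

For each $m$, choose $j$ with $d_j(x)\le1/m^2$. The last two terms in (10) then tend to zero, and $c^j\to c^*$. Since $(w_z)_j\ge0$ and $\lambda^*>0$, the left side of (13) is nonnegative. Thus $s^*\ge1$.

In particular, $z\ne0$ for large $m$. The first inequality in (12) now shows that the left side of (13) is nonpositive. Therefore $s^*=1$ and

$$p^*=x^*-c^*=\tau(x^*)b(x^*).$$

By (11), the point $x^*\notin U$ solves (7) with $\mu=\lambda^*\tau(x^*)$. This contradicts Lemma 5. □

## 5 Computational complexity and conclusions

By Theorem 1, the problem in Theorem 2 is to decide whether $P(A)$ has an essential component. Below, $\ell$ is the binary length of $A$.

### 5.1 Membership in PSPACE

For a given $S$, admissibility, the point $x^S$ and the sign of $\det K_S$ can be computed in polynomial time. By (6), it suffices to decide in polynomial space whether two points $x^S,x^{S'}\in P(A)$ lie in the same component. The sums in (6) can then be formed by running through all supports.

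Let $f$ be the quadratic form of $Q=-(A+A^T)$, so that $P(A)=\{f<0\}$. The points $x^S$ are rational and of polynomial size. Together with Lemma 1(b), this lets us choose $\rho=2^{-\mathrm{poly}(\ell)}$ such that $[-2\rho,0)$ contains no stationary value and $f(x^S)<-2\rho$ whenever $x^S\in P(A)$.

Choose $\sigma=2^{-\mathrm{poly}(\ell)}$ such that $f$ varies by less than $\rho$ over distances at most $3\sigma$ in $\Delta$. Take a grid in $\Delta$, with a common denominator $2^{\mathrm{poly}(\ell)}$, such that every point of $\Delta$ can be rounded to a grid point within distance $\sigma$. Form a graph on the grid points with $f<-\rho$, joining two of them when their distance is at most $3\sigma$.

Every edge is a segment in $P(A)$, and so is the segment from $x^S$ to its rounding. Conversely, suppose that $x^S$ and $x^{S'}$ lie in one component of $P(A)$. By Lemma 1(a), they are joined by a path in $\{f<-2\rho\}$. Sampling this path at steps of length at most $\sigma$ and rounding gives a path in the graph.

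The question is thus one of reachability in a graph whose vertices have polynomial length and whose edges can be tested in polynomial time. It is in PSPACE by Savitch's theorem [16].

### 5.2 Hardness

The following problem is PSPACE-complete [9]. Given a graph with vertices $1,\dots,r$ and edge set $E$, an integer $k\ge1$, and independent sets $I_0$ and $I_1$ of size at least $k$, decide whether $I_0$ can be transformed into $I_1$ by adding or removing one vertex at a time, through independent sets of size at least $k$. After passing to subsets, we may assume that $|I_0|=|I_1|=k$ and $I_0\ne I_1$.

Consider the polyhedron

$$X=\{u\in\mathbb R^r:\ 0\le u\le e/k,\ \ e^Tu=1,\ \ u_iu_j=0\text{ for }ij\in E\}.$$

For an independent set $I$, let $X_I$ be the convex set of points of $X$ supported in $I$. These sets cover $X$. Moreover, $X_I\cap X_J=X_{I\cap J}$ is nonempty exactly when $|I\cap J|\ge k$. The sets $X_{I_0}$ and $X_{I_1}$ are single points $u^0\neq u^1$. Hence the transformation exists if and only if $u^0$ and $u^1$ lie in the same component of $X$.

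Let $n=2r+6$ and $x=(u,v,y)\in\mathbb R^r\times\mathbb R^r\times\mathbb R^6$. Define the quadratic form

$$\begin{aligned}\varphi(x)={}&\sum_{ij\in E}u_iu_j+\sum_{i=1}^r(ku_i+kv_i-e^Tu)^2+(e^Ty-e^Tu)^2\\&+y_1y_3+y_2y_4+y_5\sum_{i\notin I_0}u_i+y_6\Big(y_2+y_4+\sum_{i\notin I_1}u_i\Big).\end{aligned}$$

Every term is nonnegative on $\Delta$. On the zero set $Z$ of $\varphi$ we have $e^Tu=e^Ty=k/(k+r)$, and $v$ is determined by $u$. After rescaling, $Z$ is therefore the set of pairs $(u,y)$ with $u\in X$, $y\ge0$ and $e^Ty=1$ for which the second line vanishes.

Let $Y$ be the 4-cycle given by $y_5=y_6=0$ and $y_1y_3=y_2y_4=0$. The inequality $y_5>0$ forces $u=u^0$, and $y_6>0$ forces $u=u^1$. So $Z$ is obtained from $X\times Y$ by two attachments:

- a disc, namely the cone over $\{u^0\}\times Y$ with apex $y_5=1$;
- an arc through $y_6=1$, joining the vertices $y_1=1$ and $y_3=1$ of $\{u^1\}\times Y$.

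The components $Z_0$ of $Z$ thus correspond to the components $X_0$ of $X$. Since $\chi(Y)=0$,

$$\chi(Z_0)=\mathbf 1[u^0\in X_0]-\mathbf 1[u^1\in X_0]. \tag{14}$$

Let $Q$ be the symmetric integer matrix of $2\varphi$, let $H$ be the largest modulus of its entries, and put

$$A=ee^T-2(n+1)!\,H^{n+1}Q.$$

This matrix can be computed in polynomial time. By Lemmas 1(b) and 3, $-A\in R_0$ and the indices of the components of $P(A)$ are the numbers (14). Their sum is zero, so $\deg(-A)=1$ by (3). Some index is nonzero exactly when $I_0$ cannot be transformed into $I_1$. As PSPACE is closed under complementation, Theorem 2 is proved. □

### 5.3 Conclusions

For $-A\in R_0$, the indices of the components of $P(A)$ decide whether $A$ forces a solution, and they identify the components in which a solution must occur.

The border built in Sect. 4 may be very large. Theorem 2 indicates that this cannot be avoided. Suppose that every integer matrix with $-A\in R_0$ and no essential component had a bordering, of order polynomial in $\ell$, that is unsolvable for some PD matrix $B$. The existence of such data is expressed by an $\exists\forall$ sentence over the reals of polynomial length. Every problem in PSPACE would then reduce in polynomial time to deciding such sentences.

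Without a border, an essential component is still sufficient for EiCP$(A,B)$ to be solvable for every PD matrix $B$. It is not necessary when $B$ is restricted to be symmetric, as the 4-cycle shows. When $B$ may be asymmetric, the preceding argument shows that it is not necessary unless the reduction just described exists, but we have no explicit counterexample. Finding one, and extending Theorem 1 to the case $-A\notin R_0$, remain open.
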